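# Exact neural network representations of logarithmic size for Euler approximations of differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network approximation results for differential equations are usually proved by writing a time-stepping scheme as a network with one block per time step. This article asks how many parameters the scheme really needs when its drift is a fixed ReLU network. The main result shows that $N$ Euler steps on a fixed time interval coincide, on all of $\mathbb R^d$, with a ReLU network of bounded width with $O(\log N)$ parameters. As a consequence, both the Euler approximations and the exact flow can be approximated in space and time to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ parameters, independently of $N$. Both orders are optimal, and the weights grow only polynomially. The constants depend on the drift, and our bounds for them are not polynomial in $d$. The proof combines (i) a bound, independent of $N$, on how often an Euler trajectory changes its linear region and (ii) a recursive construction which skips the steps between these changes without creating any error.

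**Contents.** 1 Introduction · 2 An ANN calculus for programs · 3 Euler orbits of piecewise linear drifts · 4 ANN representation and approximation results

## 1 Introduction

Deep artificial neural networks (ANNs) are widely used to approximate solutions of differential equations, and there are by now many rigorous bounds on the size which suffices for this purpose. A common method is to replace the coefficients of the equation by ANNs, to apply the Euler scheme, and to write the scheme as one ANN (cf., e.g., [8, 10, 11]). Grohs, Hornung, Jentzen & Zimmermann [7] develop a calculus for this method. For a drift given by a fixed ReLU network, they represent $N$ Euler steps exactly with $O(N)$ parameters [7, Subsection 2.5]. They also approximate the interpolated scheme in space and time, up to a weighted error $\varepsilon$, with $O(N^6\ln^2(2N/\varepsilon))$ parameters [7, Theorem 1.1].

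The later general constructions known to us also spend at least one block on each time step, so their cost is polynomial in $1/\varepsilon$ (see, e.g., [1, 8, 11, 14]). Time stepping has been avoided for linear equations with explicit solutions; see Huybrechs [9] for exponential and trigonometric functions and Kratsios et al. [12, Section 5.4].

We ask whether one block per step is necessary. The map given by $N$ Euler steps may have more than $N$ affine pieces, but counting pieces then forces only about $\log N$ parameters. The following special case of our results shows that this order is attained, and that $N$ disappears from the space-time estimate.

**Theorem 1.1.** *Let $\mathbf N$ be the set of all tuples $\Phi=((W_k,b_k))_{k=1}^H$ with $H,l_0,\dots,l_H\in\mathbb N$, $W_k\in\mathbb R^{l_k\times l_{k-1}}$, $b_k\in\mathbb R^{l_k}$. For such a tuple let $\mathcal P(\Phi)=\sum_{k=1}^Hl_k(l_{k-1}+1)$, and let $\mathcal R(\Phi)$ be the composition of the maps $x\mapsto W_kx+b_k$, with $\max\{\cdot,0\}$ applied coordinatewise after each map except the last. Let $d\in\mathbb N$, $T\in(0,\infty)$, $\Phi\in\mathbf N$, and $\mu=\mathcal R(\Phi)\in C(\mathbb R^d,\mathbb R^d)$. For $N\in\mathbb N$, $x\in\mathbb R^d$ let $t_n=nT/N$, $Y^N_{0,x}=x$, and*
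$$Y^N_{t,x}=Y^N_{t_n,x}+(t-t_n)\,\mu(Y^N_{t_n,x}),\qquad t\in[t_n,t_{n+1}],\quad 0\le n<N, \tag{1.1}$$
*and let $Y^\infty_{t,x}=x+\int_0^t\mu(Y^\infty_{s,x})\,ds$. Then there are $K\in\mathbb R$ and $\Xi_N,\Psi_{\varepsilon,N}\in\mathbf N$ such that*

1. *for all $N\in\mathbb N$, $x\in\mathbb R^d$ we have $(\mathcal R(\Xi_N))(x)=Y^N_{T,x}$,*
2. *for all $N\in\mathbb N$ we have $\mathcal P(\Xi_N)\le K\ln(2N)$,*
3. *for all $\varepsilon\in(0,1]$, $N\in\mathbb N\cup\{\infty\}$, $t\in[0,T]$, $x\in\mathbb R^d$ we have*
$$\|Y^N_{t,x}-(\mathcal R(\Psi_{\varepsilon,N}))(t,x)\|\le\varepsilon(1+\|x\|^2),$$
4. *for all $\varepsilon\in(0,1]$, $N\in\mathbb N\cup\{\infty\}$ we have $\mathcal P(\Psi_{\varepsilon,N})\le K\ln(2/\varepsilon)$.*

Theorem 1.1 is contained in Theorem 4.4, our main result, and Corollary 4.5. These results also give bounded width and polynomially bounded weights. In particular, a residual network with $N$ identical blocks scaled by $T/N$ equals a feedforward network of bounded width and depth $O(\log N)$. Depth alone can always be reduced to two hidden layers (Brunck et al. [5]), but at bounded depth a univariate function with $N$ pieces needs size $N^{\Omega(1)}$ (cf. Telgarsky [20]).

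The order in item 4 is optimal for every non-constant drift (Proposition 4.6). The order in item 2 is optimal already for $\mu(x)=1+\max\{x,0\}$ (Proposition 4.7).

There are two limitations. First, the constant in item 2 depends only on $\mathcal P(\Phi)$, $T$, and the Lipschitz constant of $\mu$, but our bound for it is far from polynomial in $\mathcal P(\Phi)$. We therefore improve [7] in $N$ and $\varepsilon$, and not in $d$. Second, [7] also allows an arbitrary additive perturbation in each step. For such schemes no exact compression is possible in general (Proposition 4.7).

The proof starts from the fact that an Euler trajectory changes its linear region only boundedly often. Between two changes it follows the powers of one matrix, so the changes can be located by binary search. The difficulty is exactness. A ReLU network can imitate a decision only away from its threshold, while a trajectory may stay arbitrarily close to a kink of $\mu$ at all times. We therefore split off the directions in which the dynamics is linear, normalize the rest, and run the search on a rounded initial value. The search yields boundedly many time intervals. On each long one, the *unrounded* trajectory follows a drift with fewer pieces, which is treated exactly by induction. A median over several roundings removes the exceptional inputs.

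Section 2 translates programs into ANNs. Section 3 studies Euler trajectories of piecewise linear drifts. Section 4 combines the two and closes with the lower bounds.

## 2 An ANN calculus for programs

The tools of this section are essentially known. The formalism for ANNs follows [7] and Petersen & Voigtlaender [17]. Digit extraction by networks goes back to Bartlett et al. [2]. The computation of matrix powers is a version of the shift-and-add method (cf. Muller [15] and [9]). Medians of several approximations are used to remove exceptional sets in Lu et al. [13] and Siegel [19], and offset grids occur in the exact constructions of Bolorkhuu & Gantumur [4].

We write $\|\cdot\|$ for the Euclidean norm, and $|\cdot|$ for the maximum norm and the operator norms which it induces. We put $v^+=\max\{v,0\}$ and $\operatorname{clip}(v,\rho)=\max\{-\rho,\min\{\rho,v\}\}$. Scalar operations act on vectors coordinatewise. Signs take values in $\{-1,0,1\}$, and a *sign change* of a sequence is a pair of consecutive terms with different signs. In this section $O(\cdot)$ hides absolute constants.

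### 2.1 ANNs and their affine pieces

**Definition 2.1.** We use $\mathbf N$, $\mathcal P$, $\mathcal R$ as in Theorem 1.1. For $\Phi\in\mathbf N$ we denote by $\mathcal W(\Phi)=\max_kl_k$ its width and by $\mathcal M(\Phi)$ the largest modulus of one of its parameters. A *lattice polynomial* is an expression built from variables by finitely many maxima and minima.

**Lemma 2.2.** *Let $\Phi\in\mathbf N$ have input dimension $d$. Then*

1. *$\mathbb R^d$ is covered by at most $2^{\mathcal P(\Phi)}$ closed convex polyhedra with non-empty interior, on each of which $\mathcal R(\Phi)$ equals an affine map (a piece) whose coefficients are integer polynomials in the parameters of $\Phi$, and*
2. *each component of $\mathcal R(\Phi)$ is a lattice polynomial in the corresponding components of the pieces.*

*Proof of Lemma 2.2.* Prescribe for each hidden neuron whether its input is $\ge0$ or $\le0$. This defines a closed convex polyhedron on which the realization has the stated form. The polyhedra with non-empty interior have a closed and dense union, which gives item 1.

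Item 2 is the theorem of Ovchinnikov [16]: a continuous function $\mathbb R^d\to\mathbb R$ which is affine on each member of such a finite covering is a maximum of minima of these affine functions. ∎

### 2.2 Programs and branching programs

**Definition 2.3.** A *program* acts on finitely many real registers. Initially some of them hold the input and the others hold $0$. At the end some of them are read as the output. The program is a finite list of instructions, each of which overwrites one register with

- (a) a linear combination of the registers with fixed real coefficients, or
- (b) $v^+$ for a register $v$.

A *branching program* may also write

- (c) the constant $1$, or
- (d) $v\,\mathbb 1_{(0,\infty)}(w)$ for registers $v,w$ (a *test*).

The *width* is the number of registers, the *length* is the number of instructions, and the *height* is the maximum of $1$ and the moduli of the coefficients. For $K\ge1$, a branching program is *$K$-safe* on an input if every test on this input satisfies $|v|\le K$ and $w\notin(0,1/K)$.

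Programs of bounded length compute $\operatorname{clip}$, as well as lattice polynomials and medians of boundedly many registers. Branching programs of bounded length compare integers, evaluate Boolean functions of boundedly many bits, and use bits to select one of boundedly many values. In these three cases every tested $w$ is an integer. When we describe a case distinction, all alternatives are computed and one is then selected.

**Lemma 2.4.** *Let $s,b\in\mathbb N$ and $H,K\in[1,\infty)$. Then*

1. *every program of length $s$, width $b$, and height $H$ computes the realization of some $\Psi\in\mathbf N$ with $\mathcal W(\Psi)\le2b$, $\mathcal P(\Psi)\le6b^2(s+1)$, and $\mathcal M(\Psi)\le H$, and*
2. *for every branching program of length $s$, width $b$, and height $H$ with output function $f$, there is a program of length $O(s)$, width $b+O(1)$, and height at most $\max\{H,K^2\}$ which maps $(r\xi,r)$ to $rf(\xi)$ for all $r\ge0$ and all $K$-safe inputs $\xi$.*

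*Proof of Lemma 2.4.* For item 1, let the $j$-th hidden layer hold $v^+$ and $(-v)^+$ for the content $v$ of each register after $j$ instructions. Since $v=v^+-(-v)^+$, each instruction takes one layer.

For item 2, replace (c) by a copy of $r$, and replace (d) by $\operatorname{clip}(v,K^2w^+)$. If $|v|\le K$ and $w\notin(0,1/K)$, then
$$\operatorname{clip}(rv,K^2(rw)^+)=rv\,\mathbb 1_{(0,\infty)}(w).$$
By induction over the instructions, every register holds $r$ times its original content. ∎

### 2.3 Rounding and matrix powers

**Lemma 2.5.** *Let $J,D,q\in\mathbb N$ with $q\ge2$, and call $v\in\mathbb R$ $q$-regular if $v-\lfloor v\rfloor<1-1/q$. Let $B\in\mathbb R^{D\times D}$ and $K\ge2$ satisfy $|B^k|\le K$ for $0\le k<2^J$. Then*

1. *for every $v\in\mathbb R$, exactly one of the numbers $v+j/q$, $0\le j<q$, is not $q$-regular,*
2. *a branching program of length $O(J)$, width $O(1)$, and height at most $2^J$ is $q$-safe and outputs $\lfloor v\rfloor$ on all $q$-regular $v\in[-2^J,2^J)$,*
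3. *a program of length $O(DJ)$, width $O(D)$, and height at most $\max\{2^J,K^2\}$ maps $(x,R,nR)$ to $B^nx$ whenever $|x|\le R$ and $n\in\{0,\dots,2^J-1\}$, and*
4. *a program of length $O(J)$, width $O(1)$, and height at most $4^J$ maps $(v,R,nR)$ to $nv$ whenever $|v|\le R$ and $n\in\{0,\dots,2^J-1\}$.*

*Proof of Lemma 2.5.* Item 1 is clear. For item 2, add $2^J$ to $v$. Then, for $i=J,\dots,0$, compute $\beta_i=\mathbb 1_{(0,\infty)}(v-2^i+1/q)$ and replace $v$ by $v-2^i\beta_i$. The tested number is at least $1/q$ if $v\ge2^i$. Otherwise it is negative, by regularity. Hence the $\beta_i$ are the binary digits of the shifted integer part.

For item 3, first let $|x|\le1$. Extract the digits $\beta_{J-1},\dots,\beta_0$ of $n$ in the same way with $q=2$, and replace $x$ by $B^{2^i}x$ whenever $\beta_i=1$. This is $K$-safe, so Lemma 2.4 applies with $r=R$. Item 4 is the case $B(v,w)=(v,v+w)$, $x=(v,0)$, $K=2^J$. ∎

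## 3 Euler orbits of piecewise linear drifts

For differential equations with continuous conewise linear right-hand sides, the finiteness of the number of switches is due to Camlibel et al. [6]. Shen [18] proves uniform bounds for families of Lipschitz piecewise affine equations. Proposition 3.6 below is an analogue for Euler schemes which is uniform in the step size, and we prove it directly. Lemma 3.4 is a discrete form of Thom's lemma (cf. [3]). The seminorm in Subsection 3.4 is built from the classical observability matrix.

### 3.1 Lattice fields

**Definition 3.1.** A *lattice field* on $\mathbb R^D$ is a map $\nu=(\nu_1,\dots,\nu_D)$ together with representations $\nu_i(x)=\varphi_i((\ell x)_{\ell\in J_i})$. Here $\varphi_i$ is a lattice polynomial and $J_i$ is a finite non-empty set of linear forms with $|\ell|\le1$. We use the following terms.

- The *excess* of $\nu$ is $\sum_i(\#J_i-1)$.
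- $\mathcal A$ is the set of matrices whose $i$-th row lies in $J_i$ for every $i$.
- $\mathcal C$ is the set of differences $\ell'-\ell$ of distinct forms in the same $J_i$, and $G$ is the matrix whose rows are the elements of $\mathcal C$.
- A *cut* is a set $\kappa=\{\ell'-\ell:\ell\in J^-,\ \ell'\in J^+\}$, where $J^-,J^+$ are non-empty and partition some $J_i$. The cut *holds at* $x$ if $cx\ge0$ for all $c\in\kappa$.

A lattice field is positively homogeneous and $1$-Lipschitz for $|\cdot|$. It is linear if its excess is $0$.

**Lemma 3.2.** *Let $\nu$ be a lattice field with excess in $\{1,\dots,m\}$. Then*

1. *for all $A\in\mathcal A$ and all $x,y$ we have $|\nu(x)-\nu(y)-A(x-y)|\le|G(x-y)|$,*
2. *we have $\nu(x)=Ax$ for a matrix $A\in\mathcal A$ which depends only on $(\operatorname{sgn}cx)_{c\in\mathcal C}$,*
3. *for every $x$ there is a cut $\kappa$ with $cx\ge|Gx|/m$ for all $c\in\kappa$, and*
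4. *for every cut $\kappa$ there is a lattice field $\nu_\kappa$ of smaller excess which equals $\nu$ wherever $\kappa$ holds.*

*Proof of Lemma 3.2.* If $A_i$ is the $i$-th row of $A$, then $\nu_i(x)-A_ix=\varphi_i(((\ell-A_i)x)_{\ell\in J_i})$. Lattice polynomials are $1$-Lipschitz, so item 1 follows. The signs in item 2 determine the order of the numbers $\ell x$, $\ell\in J_i$, and hence a variable whose value $\varphi_i$ takes.

For item 3, choose $i$ with $\#J_i\ge2$ such that these numbers have range $|Gx|$. Sort them and split $J_i$ at the largest of the at most $m$ gaps.

For item 4, consider the set where $\kappa$ holds. There the maximum of a lattice polynomial in $J^-$ and one in $J^+$ is the latter, and their minimum is the former. By induction over subexpressions, $\varphi_i$ agrees on this set with a lattice polynomial in $J^-$ alone or in $J^+$ alone. ∎

**Setting 3.3.** Until the end of Subsection 4.2, let $D,m\in\mathbb N$, let $\nu$ be a lattice field on $\mathbb R^D$ of excess at most $m$, and let
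$$0<h\le\tau\le\tfrac1{16},\qquad N_h=\lfloor\tau/h\rfloor,\qquad F=\mathrm{id}+h\nu,\qquad F_\kappa=\mathrm{id}+h\nu_\kappa .$$
An *orbit* is a sequence $x_n=F^n(x_0)$, $0\le n\le N_h$. Statements involving $G$, $\mathcal C$, or cuts assume positive excess. The letter $C$ denotes constants which depend only on $D$ and $m$ and may change between occurrences. We take $\tau$ sufficiently small, depending only on $D$ and $m$. The constants used to choose $\tau$ do not depend on $\tau$.

If $|A|\le2$, the moduli of the coefficients of the characteristic polynomial of $A$ sum to at most $3^D$. The Cayley–Hamilton theorem therefore gives, for every matrix $E$ with $D$ columns and every $k\ge0$,
$$|EA^kx|\le3^{Dk}\max_{0\le j<D}|EA^jx|. \tag{3.1}$$

### 3.2 Sign changes along linear orbits

**Lemma 3.4.** *Let $|A|\le1$, $B=I+hA$, $x\in\mathbb R^D$, and let $g$ be an affine form with linear part $c$. Put $f_0(k)=g(B^kx)$ and $f_j(k)=cA^jB^kx$ for $j\ge1$. Then*

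1. *$f_0$ has at most $3^D$ sign changes on $\{0,\dots,N_h\}$, and*
2. *if $s\le N_h$ and $\operatorname{sgn}f_j(s)=\operatorname{sgn}f_j(0)$ for $0\le j\le D$, then $f_0$ has constant sign on $\{0,\dots,s\}$.*

*Proof of Lemma 3.4.* We have $f_j(k+1)-f_j(k)=hf_{j+1}(k)$. By (3.1), the vector $v=(f_1,\dots,f_D)$ satisfies $|v(k+1)-v(k)|\le Ch|v(k)|$. Hence
$$|v(k)-v(0)|\le(e^{C\tau}-1)|v(0)|\le\tfrac12|v(0)|\qquad(k\le N_h).$$
So some $f_{j_*}$ with $1\le j_*\le D$ has constant sign, possibly $0$, on $\{0,\dots,N_h\}$.

Suppose that each of $f_0,\dots,f_{j_*-1}$ has equal signs at $k$ and $k'$. If $f_{j+1}$ has constant sign between $k$ and $k'$, then $f_j$ is monotone there and thus has constant sign too. Downward induction on $j$ shows that the level sets of $(\operatorname{sgn}f_j)_{j<j_*}$ are intervals. Both items follow. ∎

### 3.3 Sign changes along nonlinear orbits

Given an orbit, we call an interval of indices *good* if one and the same cut holds at all its points $x_n$.

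**Lemma 3.5.** *There is $\Theta\ge2$, depending only on $D$ and $m$, with the following property. For every orbit and every index $b$, the set $\{0,\dots,N_h\}\setminus\{b\}$ is covered by at most $2D$ good intervals and at most $2D^2$ windows of the form $\{n:\rho/\Theta\le|n-b|\le\rho\Theta\}$ with $\rho>0$.*

*Proof of Lemma 3.5.* We treat the two sides of $b$ separately and put $y_s=x_{b+s}$ or $y_s=x_{b-s}$. Fix $A_0\in\mathcal A$. By Lemma 3.2 we have $x_{n+1}=(I+hA_0)x_n+he_n$ with $|e_n|\le|Gx_n|$. Put $A=A_0$ in the first case and $A=-A_0(I+hA_0)^{-1}$ in the second, and let $B=I+hA$. In both cases $|A|\le2$ and
$$y_{s+1}=By_s+he_s',\qquad|e_s'|\le2\max\{|Gy_s|,|Gy_{s+1}|\}.$$
Since $|G|\le2$ and $|B^s|\le2$ for $s\le N_h$, variation of constants gives
$$|Gy_s-GB^sy_0|\le8\tau\max_{j\le s}|Gy_j|. \tag{3.2}$$

Put $v_k=GA^ky_0$, $p_k(s)=(sh)^kv_k/k!$, and $w(s)=\max_{k<D}|p_k(s)|$. We expand
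$$GB^sy_0=\sum_k\binom skh^kv_k.$$
By (3.1), the terms with $k\ge D$ contribute at most $C(sh)^D\max_{k<D}|v_k|\le C\tau w(s)$. In particular $|GB^sy_0|\le Cw(s)$. As $w$ is non-decreasing and $8\tau\le\frac12$, (3.2) implies $\max_{j\le s}|Gy_j|\le Cw(s)$. We also have $0\le\frac{s^k}{k!}-\binom sk\le\frac{k^2}s\cdot\frac{s^k}{k!}$. Together these estimates give, for $s\ge1$,
$$\Big|Gy_s-\sum_{k<D}p_k(s)\Big|\le C\Big(\tau+\frac1s\Big)w(s). \tag{3.3}$$

If $v_0=\dots=v_{D-1}=0$, then $Gy_s=0$ for all $s$, and the whole side is good. Otherwise, for each $k<D$ with $v_k\ne0$, consider the $s\ge\Theta$ such that $|p_k(s)|\ge\Theta|p_j(s)|$ for all $j<D$, $j\ne k$. They form an interval. On it, (3.3) yields
$$|Gy_s-p_k(s)|\le C(\tau+1/\Theta)|p_k(s)|\le|p_k(s)|/m,$$
provided that $\Theta$ is large and $\tau$ is small. The cut which item 3 of Lemma 3.2 assigns to $A^ky_0$ therefore holds throughout this interval. This gives at most $D$ good intervals.

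Every remaining $s\ge1$ satisfies $s<\Theta$, or two non-zero numbers $|p_k(s)|$, $|p_j(s)|$ with $k\ne j$ have a ratio in $[1/\Theta,\Theta]$. This ratio equals $(s/\rho)^{k-j}$ for a number $\rho>0$ independent of $s$. So the remaining $s$ lie in at most $1+\binom D2\le D^2$ windows. ∎

**Proposition 3.6.** *For every orbit and every affine form $g$, the sequence $(g(x_n))_{n=0}^{N_h}$ has at most $C$ sign changes.*

*Proof of Proposition 3.6.* We use induction on the excess. Lemma 3.4 settles excess $0$. On a good interval with cut $\kappa$, the orbit is part of an orbit of $F_\kappa$. It therefore suffices to partition $\{0,\dots,N_h\}$ into at most $C$ good intervals.

Singletons are good by Lemma 3.2. Put $n_0=0$, and let $n_{j+1}$ be the least $n>n_j$ for which $[n_j,n]$ is not good, as long as there is one. The set $Z=\{n_0,n_1,\dots\}$ consists of the left endpoints of a partition into good intervals. No good interval contains two points of $Z$.

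Suppose that $\#Z>2^q$. Put $Z_0=Z$. Split $Z_j$ at the midpoint of its convex hull, and let $Z_{j+1}$ be a part with at least half of its points. Then $\#Z_q\ge2$ and $\operatorname{diam}Z_{j+1}\le\frac12\operatorname{diam}Z_j$. Choose $b\in Z_q$, and for $j\le q$ choose $a_j\in Z_j$ farthest from $b$. Since $\frac12\operatorname{diam}Z_j\le|a_j-b|\le\operatorname{diam}Z_j$, we have
$$0<|a_{j+2}-b|\le\tfrac12|a_j-b|.$$
Thus $a_0,a_2,a_4,\dots$ are more than $q/2$ distinct points of $Z\setminus\{b\}$. A good interval contains at most one of them, and a window contains at most $1+2\log_2\Theta$. Lemma 3.5 gives $q\le C$, and hence $\#Z\le C$. ∎

### 3.4 A seminorm adapted to the kinks

**Lemma 3.7.** *Fix $A\in\mathcal A$, and put $B=I+hA$, $[x]=\big(\sum_{k<D}\|GA^kx\|^2\big)^{1/2}$, and $V=\{x:[x]=0\}$. Then for all $x,y\in\mathbb R^D$ and $n\le N_h$*

1. *we have $|Gx|\le[x]\le C|x|$, and $F^n(x+v)=F^n(x)+B^nv$ for all $v\in V$,*
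2. *we have $\frac12[x-y]\le[F^n(x)-F^n(y)]\le2[x-y]$, and*
3. *if $n+D-1\le N_h$, then every orbit satisfies $[x_n]\le Ch^{1-D}\max_{0\le s<D}|Gx_{n+s}|$.*

*Proof of Lemma 3.7.* The inequalities in item 1 follow from the definition. By (3.1) we have $[Ax]\le C[x]$, so $BV\subseteq V$. Lemma 3.2 gives $\nu(x+v)=\nu(x)+Av$ for $v\in V$, which completes item 1.

The same lemma shows that
$$[\nu(x)-\nu(y)]\le[A(x-y)]+C|G(x-y)|\le C[x-y].$$
One step thus changes $[x-y]$ by a factor between $1-Ch$ and $1+Ch$. This gives item 2 for small $\tau$.

Finally, (3.2) gives $|GB^sx_n|\le2\max_{j<D}|Gx_{n+j}|$ for $s<D$. Item 3 follows from $h^kGA^k=G(B-I)^k$. ∎

## 4 ANN representation and approximation results

This section proves Theorem 4.4, the main result. Its core is the induction in Proposition 4.2. The lower bounds in Subsection 4.5 mostly use the familiar method of counting affine pieces (cf. Telgarsky [20] and Yarotsky [21]).

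In Subsections 4.1 and 4.2, $C_\nu$ denotes constants which may also depend on $\nu$, but not on $h$. A program or branching program is *small* if it has width at most $C$, length at most $C\ln(1/h)$, and height at most $C_\nu h^{-C}$. *Safe* means $C_\nu h^{-C}$-safe. A concatenation of at most $C$ small programs is small. Item 2 of Lemma 2.4 turns a small branching program into a small program which is correct on its safe inputs. We put
$$\delta=h^D,\qquad\eta=h^{D+1},\qquad\mathcal G=\{x\mapsto cx:c\in\mathcal C\}\cup\{x\mapsto cx-\delta:c\in\mathcal C\}.$$

### 4.1 Locating sign changes

**Lemma 4.1.** *There are an integer $M\le C$ and a small branching program such that*

1. *on input $\xi\in\mathbb R^D$, it outputs integers $0=n_0\le\dots\le n_M=N_h$ and the signs of $g(F^{n_i}(\xi))$ for $g\in\mathcal G$, $i<M$,*
2. *for all $g\in\mathcal G$ and $i<M$, the sign of $g(F^n(\xi))$ is constant for $n_i\le n<n_{i+1}$, and*
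3. *for every set $X\subseteq\{x:|x|\le C_\nu\}$ with $\#X\le h^{-C}$, there is $\omega\in[0,\eta]^D$ such that the branching program is safe on $X+\omega$.*

*Proof of Lemma 4.1.* Let $\mathcal G^*$ consist of $\mathcal G$ and all non-zero forms $cA^j$ with $c\in\mathcal C$, $A\in\mathcal A$, $1\le j\le D$. Put $\sigma(x)=(\operatorname{sgn}g(x))_{g\in\mathcal G^*}$, and choose $J$ with $N_h\le2^J<2N_h$.

The branching program runs $M$ rounds on a state $(n,x)$ with $x=F^n(\xi)$, starting from $(0,\xi)$. If $n=N_h$, a round leaves the state unchanged. Otherwise it proceeds as follows.

- Compute $\sigma(x)$, select $A$ by item 2 of Lemma 3.2, and put $B=I+hA$ and $(s,y)=(0,x)$.
- For $j=J,\dots,0$, replace $(s,y)$ by $(s+2^j,B^{2^j}y)$ if $n+s+2^j<N_h$ and $\sigma(B^{2^j}y)=\sigma(x)$.
- Pass to the state $(n+s+1,By)$.

The matrices $(I+hA)^{2^j}$, $A\in\mathcal A$, are fixed coefficients, so one round is a small branching program.

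At the end of the loop we have $\sigma(B^sx)=\sigma(x)$. By Lemma 3.4, each $g\in\mathcal G$ has constant sign on $x,Bx,\dots,B^sx$. In particular $\nu$ agrees with $A$ at these points, so $B^kx=F^k(x)$ for $k\le s+1$. The new state is therefore correct, and item 2 holds with $n_i$ the value of $n$ after $i$ rounds.

The trial $j=J$ always fails. All trials after the last failure succeed, so the exponent tried at the last failure equals the final value of $s$ plus $1$. Hence $n+s+1=N_h$ or $\sigma(F^{n+s+1}(\xi))\ne\sigma(F^{n+s}(\xi))$. By Proposition 3.6, the second alternative occurs in at most $C$ rounds. This proves item 1.

For item 3, note that all selected values are bounded by $C_\nu/h$. Apart from integers, the only tested numbers are $\pm g(E(\xi))$ with $g\in\mathcal G^*$ and
$$E=(I+hA)^s\circ F^n,\qquad A\in\mathcal A,\quad s\le3N_h,\quad n\le N_h.$$
The map $E-\mathrm{id}$ is Lipschitz with constant $e^{4\tau}-1\le1/(2D)$. The linear part $c$ of $g$ is non-zero, does not depend on $h$, and has a coefficient of modulus at least $|c|/D$. Along the corresponding coordinate, $g\circ E$ is monotone with slope of modulus at least $|c|/(2D)$.

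For $\omega$ uniformly distributed on $[0,\eta]^D$ and fixed $x\in X$, the event $|g(E(x+\omega))|<\gamma$ thus has probability at most $C_\nu\gamma/\eta$. There are at most $h^{-C}$ triples $(x,g,E)$. For a suitable $\gamma=h^C/C_\nu$, some $\omega$ avoids all these events. ∎

### 4.2 Exact programs for short times

**Proposition 4.2.** *There is a small program which maps $(x,R,nR)$ to $F^n(x)$ for all $x\in\mathbb R^D$, $R\ge|x|$, and $n\in\{0,\dots,N_h\}$.*

*Proof of Proposition 4.2.* We use induction on the excess. There are at most $m$ induction steps, so the constants may grow in each. Excess $0$ is item 3 of Lemma 2.5. Assume now that the excess is positive and that the claim holds for all $\nu_\kappa$. We use the notation of Lemma 3.7.

*Step 1: Normalization.* The seminorm $[\cdot]$ is non-zero and comes from a quadratic form. Hence there is a linear surjection $Q\colon\mathbb R^D\to\mathbb R^{D'}$ with $1\le D'\le D$ and $\|Qx\|=[x]$. Let $S$ be a linear right inverse of $Q$. Both maps can be chosen independently of $h$. Put $U=\{Sz:|z|=1\}$.

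Given $x$, let $r=|Qx|$ and $v=x-SQx\in V$. Then $SQx=ru$ for some $u\in U$. Lemma 3.7 and homogeneity give
$$F^n(x)=rF^n(u)+B^nv.$$
We have $r,|v|\le C_\nu R$. By Lemma 2.5, applied with $C_\nu R$ in place of $R$, small programs compute $B^nv$ and $nr$. It remains to construct a small program with
$$(ru,rn,r)\longmapsto rF^n(u)\qquad(u\in U,\ r\ge0,\ 0\le n\le N_h). \tag{4.1}$$

*Step 2: Reduction to regular inputs.* Let $q=2D+1$. For $0\le j<q$, let $U_j$ be the set of $u\in U$ for which all coordinates of $Qu/\eta+j/q$ are $q$-regular. By Lemma 2.5, every $u\in U$ belongs to at least $D+1$ of these sets.

We shall construct for each $j$ a small branching program which is safe and outputs $F^n(u)$ on all inputs $(u,n)$ with $u\in U_j$, $0\le n\le N_h$. Lemma 2.4 converts these into $2D+1$ small programs. On every input in (4.1), at least $D+1$ of them return exactly $rF^n(u)$. Their coordinatewise median then achieves (4.1).

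*Step 3: A plan computed from a rounded input.* Let
$$X=\{\eta Sz:z\in\mathbb Z^{D'},\ |z|\le1+1/\eta\},$$
and choose $\omega$ for this set by Lemma 4.1. For $u\in U_j$, Lemma 2.5 safely computes
$$\xi=\eta S\lfloor Qu/\eta+j/q\rfloor+\omega\in X+\omega .$$
We have $[u]\ge1$ and $[\xi-u]\le C\eta=Ch\delta$. Write $u_k=F^k(u)$ and $\xi_k=F^k(\xi)$. For small $\tau$, Lemma 3.7 gives
$$|G(\xi_k-u_k)|\le\delta\qquad\text{and}\qquad[\xi_k]\ge\tfrac14\qquad(k\le N_h). \tag{4.2}$$
Run the branching program of Lemma 4.1 on $\xi$. For each $i<M$, its output signs decide between two cases and, in the first case, determine a suitable cut.

*Case A: some cut $\kappa$ satisfies $c\xi_{n_i}>\delta$ for all $c\in\kappa$.* The same inequalities then hold at $\xi_k$ for $n_i\le k<n_{i+1}$. By (4.2), $\kappa$ holds at the corresponding points $u_k$. Therefore
$$u_{n_i+s}=F_\kappa^s(u_{n_i})\qquad(0\le s\le n_{i+1}-n_i). \tag{4.3}$$

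*Case B: there is no such cut.* Then there is none at any $\xi_k$ with $n_i\le k<n_{i+1}$. Item 3 of Lemma 3.2 gives $|G\xi_k|\le m\delta$ for these $k$. If $n_{i+1}-n_i\ge D$, then (4.2) and Lemma 3.7 would imply $\frac14\le Ch^{1-D}\delta=Ch$, which is false for small $\tau$. Hence
$$n_{i+1}-n_i<D. \tag{4.4}$$

*Step 4: Execution of the plan on the unrounded input.* Start with $y=u$. For $i=0,\dots,M-1$, compute $s_i=\min\{n,n_{i+1}\}-\min\{n,n_i\}$ and update $y$ as follows.

- In Case A, replace $y$ by $F_\kappa^{s_i}(y)$.
- In Case B, replace $y$ by $F^{s_i}(y)$. By (4.4), this value can be selected from $y,F(y),\dots,F^{D-1}(y)$.

By (4.3) and induction on $i$, after this update we have $y=u_{\min\{n,n_{i+1}\}}$. The final value is therefore exactly $F^n(u)$.

Throughout we have $|y|\le R_0:=2|S|$. So the values $F_\kappa^{s_i}(y)$, for all cuts $\kappa$, are obtained by applying the programs of the induction hypothesis to $(y,R_0,s_iR_0)$. These programs contain no tests, and all candidate values have norm at most $2R_0$. The selections are therefore safe. There are at most $C$ cuts and $M\le C$ rounds, so the whole branching program is small, as required in Step 2. ∎

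### 4.3 Exact ANN representations for Euler approximations

**Proposition 4.3.** *For every $p\in\mathbb N$ there is $C_p$ with the following property. Let $d,T,\Phi,\mu,Y^N$ be as in Theorem 1.1, assume $\mathcal P(\Phi)\le p$, let $L$ be a Lipschitz constant of $\mu$ for $\|\cdot\|$, and put $\Lambda=1+LT$. Then there is $K$ such that for every $N\in\mathbb N$ some program*

1. *maps $(x,1,R,nR)$ to $Y^N_{t_n,x}$ for all $x\in\mathbb R^d$, $R\ge\max\{1,|x|\}$, $n\in\{0,\dots,N\}$, and*
2. *has width at most $C_p$, length at most $C_p\Lambda\ln(2+N/\Lambda)$, and height at most $KN^{C_p}$.*

*Proof of Proposition 4.3.* By Lemma 2.2, each component of $\mu$ is a lattice polynomial in at most $2^p$ affine forms $x\mapsto ax+b$. Each form agrees with that component on an open set, so $|a|\le\sqrt dL$. Put $\lambda=2\sqrt d\Lambda/T$, and choose $\beta\ge1$ with $|b|\le\beta\lambda/2$ for all these forms.

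Replace $ax+b$ by $(x,x')\mapsto(ax+bx'/\beta)/\lambda$ and append a zero component. This defines a lattice field $\nu$, independent of $N$, with $D=d+1\le p+1$ and excess at most $m=p2^p$. Let $\tau$ be the corresponding number from Setting 3.3. For $h=\lambda T/N$ and $F=\mathrm{id}+h\nu$ we have
$$F^n(x,\beta)=(Y^N_{t_n,x},\beta),\qquad|F^n(x,\beta)|\le R':=e^{\lambda T}\beta R\qquad(n\le N).$$

Let $k=\max\{1,\lfloor\tau/h\rfloor\}\ge\tau/(2h)$. Then $F^n$ is the composition of the maps $F^{s_j}$ with
$$s_j=\min\{k,(n-jk)^+\},\qquad0\le j<\lceil N/k\rceil.$$
There are at most $1+2hN/\tau\le C_p\Lambda$ of them. Each $s_jR'$ is computed from $R'$ and $nR'$ by boundedly many instructions.

If $h\le\tau$, Proposition 4.2 evaluates each $F^{s_j}$ with length at most $C_p\ln(1/h)$, and $1/h\le N/\Lambda$. If $h>\tau$, then $s_j\in\{0,1\}$, and for $|y|\le R'$ the formula $F^{s_j}(y)=y+h\operatorname{clip}(\nu(y),s_jR')$ takes at most $C_p$ instructions. We reuse the registers for successive $j$. This gives the bounds on width and length. The height bound follows from $1/N\le h\le\lambda T$. ∎

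**Theorem 4.4.** *For every $p\in\mathbb N$ there is $C_p$ with the following property. Let $d,T,\Phi,\mu,Y^N$ be as in Theorem 1.1, assume $\mathcal P(\Phi)\le p$, let $L$ be a Lipschitz constant of $\mu$ for $\|\cdot\|$, and put $\Lambda=1+LT$. Then there is $K$ such that for all $N\in\mathbb N$ and $\rho\ge1$ there are $\Xi,\Gamma\in\mathbf N$ for which*

1. *we have $(\mathcal R(\Xi))(x)=Y^N_{T,x}$ for all $x\in\mathbb R^d$,*
2. *we have $(\mathcal R(\Gamma))(t_n,x)=Y^N_{t_n,x}$ for all $n\in\{0,\dots,N\}$, $x\in[-\rho,\rho]^d$,*
3. *we have $\max\{\mathcal W(\Xi),\mathcal W(\Gamma)\}\le C_p$ and*
$$\max\{\mathcal P(\Xi),\mathcal P(\Gamma)\}\le C_p\,\Lambda\ln(2+N/\Lambda),$$
4. *we have $\mathcal M(\Xi)\le KN^{C_p}$ and $\mathcal M(\Gamma)\le K\rho N^{C_p}$.*

*Proof of Theorem 4.4.* For $\Xi$, compute $R=\max\{1,|x|\}$ from $(x,1)$ and apply the program of Proposition 4.3 to $(x,1,R,NR)$. Lemma 2.4 converts this into an ANN, and the constant input is absorbed into the biases.

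For $\Gamma$, convert the program of Proposition 4.3 into an ANN and compose its first layer with the affine map $(t,x)\mapsto(x,1,\rho,\rho Nt/T)$. In both cases the bounds follow from Lemma 2.4. ∎

The constant in item 3 is uniform in $\Phi$, so items 1–3 remain valid if the drift varies with $N$ while $p$ and $L$ stay fixed. This covers every explicit Runge–Kutta method. Indeed, its increment function is the realization of an ANN whose size and Lipschitz constant are bounded for step sizes in $(0,T]$.

### 4.4 Space-time ANN approximations

**Corollary 4.5.** *Let $d,T,\Phi,\mu,Y^N$ be as in Theorem 1.1. Then there is $K$ such that for all $\varepsilon\in(0,1]$ and $N\in\mathbb N\cup\{\infty\}$ there is $\Psi\in\mathbf N$ for which*

1. *we have $\|Y^N_{t,x}-(\mathcal R(\Psi))(t,x)\|\le\varepsilon(1+\|x\|^2)$ for all $t\in[0,T]$, $x\in\mathbb R^d$,*
2. *we have $\|(\mathcal R(\Psi))(t,x)\|\le K(1+\|x\|)$ for all $t\in[0,T]$, $x\in\mathbb R^d$, and*
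3. *we have $\mathcal W(\Psi)\le K$, $\mathcal P(\Psi)\le K\ln(2/\varepsilon)$, and $\mathcal M(\Psi)\le(2/\varepsilon)^K$.*

*Proof of Corollary 4.5.* In this proof $K$ denotes constants which depend only on $\Phi$ and $T$. Since $\mu$ is Lipschitz, Gronwall's inequality and the classical error estimate for the Euler scheme give
$$\|Y^N_{t,x}\|+\|\mu(Y^N_{t,x})\|\le K(1+\|x\|),\qquad\|Y^N_{t,x}-Y^\infty_{t,x}\|\le\frac{K(1+\|x\|)}N. \tag{4.5}$$
In particular, $t\mapsto Y^N_{t,x}$ is Lipschitz with constant $K(1+\|x\|)$. Let $M\ge2$ be an integer. Replacing $N$ by $\min\{N,M\}$ changes $Y^N_{t,x}$ by at most $K(1+\|x\|)/M$. We may therefore assume $N\le M$.

For $j\in\{0,1,2\}$, consider the following branching program on $[0,T]\times[-M,M]^d$.

- Compute $k=\lfloor tNM/T+j/3\rfloor\in\{0,\dots,NM\}$ by Lemma 2.5 with $q=3$.
- Compute $n=\lfloor k/M\rfloor$ by Lemma 2.5 with $q=2M$, and put $i=k-nM$.
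- Compute $y=Y^N_{t_n,x}$ by Proposition 4.3 with $R=M$.
- Output $y+\frac T{NM}\,i\,\mu(y)=Y^N_{kT/(NM),x}$, using item 4 of Lemma 2.5 with $R=KM$.

Its width is at most $K$, its length is at most $K\ln M$, and its height is at most $M^K$. For each $t$ there are two values of $j$ for which it is correct and $M^K$-safe, and for these $|kT/(NM)-t|\le T/M$.

Convert the three branching programs by Lemma 2.4 with $r=1$, apply them to $(t,\bar x)$ with $\bar x=\operatorname{clip}(x,M)$, and take the median. The median of three numbers lies between any two of them. The resulting ANN $\Psi$ therefore satisfies
$$\|(\mathcal R(\Psi))(t,x)-Y^N_{t,\bar x}\|\le K(1+\|x\|)/M.$$
With (4.5) this proves item 2. If $\bar x\ne x$, then $\|x\|>M$, and (4.5) gives $\|Y^N_{t,\bar x}-Y^N_{t,x}\|\le K\|x\|^2/M$. The total error is thus at most $K(1+\|x\|^2)/M$. Choosing $M=\lceil K/\varepsilon\rceil+1$ proves items 1 and 3. ∎

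### 4.5 Lower bounds

**Proposition 4.6.** *Let $d,T,\Phi,\mu,Y^N$ be as in Theorem 1.1, and assume that $\mu$ is not constant. Then there are $\gamma>0$ and $\rho\ge1$ such that*

1. *for all $N\in\mathbb N$, every $\Gamma\in\mathbf N$ which satisfies item 2 of Theorem 4.4 has $\mathcal P(\Gamma)\ge\log_2(\gamma N)$, and*
2. *for all $\varepsilon\in(0,1]$ and $N\in\mathbb N\cup\{\infty\}$, every $\Psi\in\mathbf N$ which satisfies item 1 of Corollary 4.5 has $\mathcal P(\Psi)\ge\frac14\log_2(\gamma/\varepsilon)$.*

*Proof of Proposition 4.6.* On some open ball we have $\mu(x)=Ax+b$ with an entry $A_{ij}\ne0$. By (4.5), there are a smaller ball $O$ with the same centre $x_0$ and a time $t_*\in(0,T]$ such that $Y^N_{t,x}$ stays in the first ball for all $N$, $t\le t_*$, $x\in O$.

For such $t$, the map $x\mapsto Y^N_{t,x}$ is affine on $O$. Its Jacobian is $E(t)=(I+(t-t_n)A)(I+\frac TNA)^n$ for $t\in[t_n,t_{n+1}]$, or $E(t)=e^{tA}$ if $N=\infty$. In both cases $|E'(t)-A|\le|A|(e^{|A|t}-1)$ almost everywhere. After decreasing $t_*$, independently of $N$, we obtain
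$$|E_{ij}(t)-E_{ij}(t')|\ge\tfrac12|A_{ij}|\,|t-t'|\qquad(t,t'\in[0,t_*]). \tag{4.6}$$

Choose $\rho$ with $O\subseteq[-\rho,\rho]^d$. The matrices $E(t_n)$ with $t_n\le t_*$ are distinct, and there are at least $Nt_*/T$ of them. Each is the $x$-Jacobian of a piece of $\Gamma$, because one of the polyhedra from Lemma 2.2 contains a non-empty relatively open subset of $\{t_n\}\times O$. This proves item 1.

For item 2, let $e_j$ be the $j$-th unit vector, and decrease $t_*$ so that $x_0+t_*e_j\in O$. On $[0,t_*]^2$ consider
$$f(t,s)=(Y^N_{t,x_0+se_j})_i=f(t,0)+sE_{ij}(t)$$
and the corresponding restriction $\psi$ of $\mathcal R(\Psi)$. Put $P=\mathcal P(\Psi)$. The function $\psi$ is a continuous selection of at most $2^P$ affine functions. It is therefore affine on every open square which avoids the at most $4^P$ lines on which two distinct ones agree.

Divide $[0,t_*]^2$ into $k^2$ congruent squares with $k=3\cdot4^P$. A line meets the interiors of at most $2k$ squares, so $\psi$ is affine on one of them. The alternating sum over its corners vanishes for $\psi$. For $f$ it has modulus at least $\frac12|A_{ij}|(t_*/k)^2$ by (4.6). Hence
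$$\tfrac12|A_{ij}|(t_*/k)^2\le4\varepsilon\sup_{x\in O}(1+\|x\|^2),$$
which gives $16^P\ge\gamma/\varepsilon$ for a suitable $\gamma>0$. ∎

The last result shows that the logarithm is already needed at the terminal time. It also shows that neither the factor $\Lambda$ in Theorem 4.4 nor the absence of perturbations can be dispensed with.

**Proposition 4.7.** *Let $d=T=1$, $N\in\mathbb N$, and $\Xi\in\mathbf N$. Then*

1. *if $\mu(x)=1+x^+$ and $\mathcal R(\Xi)=Y^N_{1,\cdot}$, we have $\mathcal P(\Xi)\ge\log_2(N+1)$,*
2. *if $\mu(x)=N(1-|2x-1|-x)$, so that $L=3N$, and $\mathcal R(\Xi)=Y^N_{1,\cdot}$, we have $\mathcal P(\Xi)\ge N$, and*
3. *there are $y_1,\dots,y_N\in\mathbb R$ such that, for $Z_0(x)=x$ and $Z_{n+1}=Z_n+\frac1NZ_n^++y_{n+1}$, every ANN with realization $Z_N$ has at least $N-1$ parameters.*

*Proof of Proposition 4.7.* In item 1, the map has kinks at $0,-\frac1N,\dots,-\frac{N-1}N$ and the $N+1$ slopes $(1+\frac1N)^k$, $0\le k\le N$. In item 2, it is the $N$-th iterate of the tent map and has $2^N$ pieces. Lemma 2.2 gives both bounds.

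For item 3, let $a_1,\dots,a_{N-1}$ be algebraically independent over $\mathbb Q$. Choose $y_1,\dots,y_{N-1}$ successively so that $Z_n(a_n)=0$, and put $y_N=0$. Each step is convex, has positive slopes, and has a kink at $0$. So every $a_n$ is a kink of $Z_N$. At a kink two distinct pieces agree. By Lemma 2.2, every $a_n$ therefore lies in the field generated by the parameters of any ANN which realizes $Z_N$. This field has transcendence degree at least $N-1$, so there are at least $N-1$ parameters. ∎

## References

[1] J. Ackermann, A. Jentzen, B. Kuckuck, J. L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876 (2024).

[2] P. L. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10 (1998).

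[3] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[4] B. Bolorkhuu, T. Gantumur. Exact ReLU realization of affine one-dimensional refinement iterates via residual memory and offset frames. arXiv:2607.20586 (2026).

[5] F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587 (2026).

[6] M. K. Camlibel, J.-S. Pang, J. Shen. Conewise linear systems: non-Zenoness and observability. *SIAM J. Control Optim.* 45 (2006).

[7] P. Grohs, F. Hornung, A. Jentzen, P. Zimmermann. Space-time error estimates for deep neural network approximations for differential equations. arXiv:1908.03833 (2019).

[8] F. Hornung, A. Jentzen, D. Salimova. Space-time deep neural network approximations for high-dimensional partial differential equations. arXiv:2006.02199 (2020).

[9] D. Huybrechs. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104 (2025).

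[10] A. Jentzen, D. Salimova, T. Welti. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. *Commun. Math. Sci.* 19 (2021).

[11] W. Kang, Q. Gong. Neural network approximations of compositional functions with applications to dynamical systems. arXiv:2012.01698 (2020).

[12] A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705 (2026).

[13] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53 (2021).

[14] J. Müller. On the space-time expressivity of ResNets. arXiv:1910.09599 (2019).

[15] J.-M. Muller. *Elementary Functions: Algorithms and Implementation.* 3rd ed., Birkhäuser, 2016.

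[16] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43 (2002).

[17] P. Petersen, F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Netw.* 108 (2018).

[18] J. Shen. Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. *SIAM J. Optim.* 24 (2014), 2023–2056.

[19] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* 24 (2023).

[20] M. Telgarsky. Benefits of depth in neural networks. *Proc. Conference on Learning Theory* (2016).

[21] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.* 94 (2017).
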